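# How Much of the Optimal Loss Reduction Can Local Volt/Var Curves Recover? A Threshold for Linearized Networks with Uniform R/X and Load Power Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies local Volt/Var curves as surrogates of a loss-minimizing Optimal Power Flow (OPF) problem. We ask what share of the OPF's loss reduction the best curves are guaranteed to recover. The setting is a linearized network with a uniform R/X ratio, a common load power factor, fixed active generation, and reactive capacity limits. Voltage limits are not enforced. Let $\rho$ be the R/X ratio divided by the loads' Q/P ratio, and let $\kappa$ bound the condition number of the reactance matrix. We determine the worst-case share, over networks and load distributions, within a factor of four for all $\rho$ and $\kappa$. As $\kappa$ grows, the share tends to exactly $1-\rho^2$ if $\rho<1$. It is of order $1/\ln\kappa$ if $\rho=1$, and of order $\kappa^{-(\rho-1)/(\rho+1)}$ if $\rho>1$. A saturated linear droop with one common slope achieves these rates. No continuous curves with unique equilibria improve on them, even if they are bus-dependent and nonmonotone.

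## I. Introduction

Distributed energy resources (DERs) can reduce line losses by supplying reactive power close to where it is consumed. Without communication, a DER typically selects its output from a curve whose only input is the local voltage. Cavraro, Yuan, Singh, and Cortés [1] learn these curves, called *equilibrium functions*, from solutions of a loss-minimizing OPF problem. They require the curves to be nonincreasing and note that this may enlarge the optimality gap. This raises a question that does not depend on the training method: how much of the OPF's benefit can equilibrium functions deliver at all?

*Literature Review:* The framework of [1] is extended in [2], [3], and closed-loop designs of standardized curves are developed in [4]. These works assess performance numerically, as does the comparative study [5]. The limitations of local control proved in [6], [7] concern voltage feasibility. The competition between flat voltages and low losses is discussed in [8], and [9] derives local rules that weigh the two objectives. Equilibria of monotone curves are known to solve a convex program [10], [11], [12], and both of our main proofs start from this variational viewpoint. We are not aware of an earlier bound, in either direction, on the worst-case share of the optimal loss reduction available to voltage-based curves.

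*Statement of Contributions:* We work in the linearized model, with uniform R/X, a common load power factor, fixed active generation, and no enforced voltage limits. Here the DER voltages jointly determine the OPF solution, so any gap comes from the local form of the curves. First, we prove a guarantee for saturated linear droop that holds for every such network and load distribution. Second, we construct radial feeders on which no continuous curves with unique equilibria exceed four times that guarantee. Together, the bounds reveal a threshold: a positive share can be guaranteed across all networks if and only if the loads' Q/P ratio exceeds the lines' R/X ratio. They also show that nonlinearity, bus-by-bus customization, and dropping monotonicity improve the worst-case share by at most a factor of four.

Section II introduces the model and Section III states the main result. Sections IV and V prove its lower and upper bounds. Section VI gives numerical values and a two-DER example, and Section VII concludes.

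*Notation:* Boldface letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or induced norm. The vector $\mathbf 1_{\mathcal A}$ is the indicator of a set $\mathcal A$. The symbol $[\cdot]_{\mathcal B}$ denotes projection onto $\mathcal B$, and $\mathbb E$ is the expectation over load scenarios.

## II. Power Distribution Grid Model

We use the model of [1] for a connected network without shunts, either radial or meshed. Voltage magnitudes and losses are

$$\mathbf v=\tilde{\mathbf R}\mathbf p+\tilde{\mathbf X}\mathbf q+\mathbf 1,\qquad l=\mathbf q^\top\tilde{\mathbf R}\mathbf q+\mathbf p^\top\tilde{\mathbf R}\mathbf p,$$

where $\mathbf p,\mathbf q$ are the injections and $\tilde{\mathbf R},\tilde{\mathbf X}$ are symmetric positive definite. In a radial feeder, $\tilde X_{mn}$ is the reactance shared by the paths from the substation to $m$ and to $n$.

The non-substation buses are split into DER buses $\mathcal C$ and load buses $\mathcal L$. Let $\mathbf X$ and $\mathbf X_L$ be the $\mathcal C\times\mathcal C$ and $\mathcal C\times\mathcal L$ blocks of $\tilde{\mathbf X}$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\mathbf X$. The DER outputs $\mathbf q_C$ lie in a product $\mathcal B=\prod_n\mathcal B_n$ of compact intervals. We assume:

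- **A1)** All lines have the same R/X ratio $\gamma>0$, so $\tilde{\mathbf R}=\gamma\tilde{\mathbf X}$.
- **A2)** For a fixed $\tau>0$, every scenario has $\mathbf q_L=\tau\mathbf p_L$. The active generation $\mathbf p_C$ is the same in all scenarios.

Define

$$\rho=\frac\gamma\tau,\qquad \alpha=\frac1{1+\rho},\qquad s=1-2\alpha=\frac{\rho-1}{\rho+1}.$$

We will often use the identity $(2\alpha-1)/\alpha^2=1-\rho^2$.

Loss reductions are measured from a fixed set point $\bar{\mathbf q}\in\mathcal B$, such as zero or the best constant dispatch. Let

$$\mathbf y=\bar{\mathbf q}-\mathbf q_C,\qquad \mathbf d=(1+\rho)(\mathbf X\bar{\mathbf q}+\mathbf X_L\mathbf q_L),\qquad \bar{\mathbf v}=\mathbf 1+\gamma\mathbf X\mathbf p_C-\rho\mathbf X\bar{\mathbf q}.$$

The scenario enters only through $\mathbf d$, and $\mathbf y$ ranges over $\mathcal Y=\bar{\mathbf q}-\mathcal B$, which contains $\mathbf 0$. Substitution gives

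$$\mathbf v_C=\bar{\mathbf v}+\mathbf d-\mathbf X\mathbf y,\tag{1}$$

$$\frac{l(\bar{\mathbf q})-l(\mathbf q_C)}{\gamma}=\sigma(\mathbf y,\mathbf d):=2\alpha\,\mathbf d^\top\mathbf y-\mathbf y^\top\mathbf X\mathbf y.\tag{2}$$

The OPF problem minimizes $l$ over $\mathcal B$, and so achieves $\sigma^*(\mathbf d)=\max_{\mathbf y\in\mathcal Y}\sigma(\mathbf y,\mathbf d)$. By (1), a controller that reads all DER voltages and outputs can recover $\mathbf d$ and attain this value.

## III. Overview of the Problem and Main Result

Given equilibrium functions $\phi_n:\mathbb R\to\mathcal B_n$, the scheme of [1] is

$$q_n(t+1)=q_n(t)+\epsilon\big(\phi_n(v_n(t))-q_n(t)\big).\tag{3}$$

Its equilibria are the solutions of $\mathbf q_C=\boldsymbol\phi(\mathbf v_C)$ and (1). We consider two classes of functions.

- The family $\boldsymbol\phi$ is *standard* if each $\phi_n$ is differentiable and nonincreasing. These are the requirements of [1].
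- It is *well posed* if each $\phi_n$ is continuous and the equilibrium is unique in every scenario. Uniqueness is necessary for global asymptotic stability.

Continuous nonincreasing families are well posed. Existence follows from Brouwer's theorem. The difference of two equilibria satisfies $\Delta\mathbf q^\top\mathbf X\Delta\mathbf q=\Delta\mathbf q^\top\Delta\mathbf v\le0$, so it vanishes.

An *instance* consists of a network, a box $\mathcal B$, a reference $\bar{\mathbf q}$, and a compactly supported load distribution, satisfying A1)–A2) and $S^*:=\mathbb E\,\sigma^*(\mathbf d)>0$. The scenarios are the points of the support. Let $S(\boldsymbol\phi)$ be the expectation of (2) at equilibrium. The *guaranteed share* is

$$\eta(\rho,\kappa)=\inf_{\text{instances}}\ \sup_{\boldsymbol\phi\text{ standard}}\ \frac{S(\boldsymbol\phi)}{S^*},$$

where the infimum is over instances with the given $\rho$ and with $\lambda_{\max}/\lambda_{\min}\le\kappa$. Define $\eta_{\rm wp}$ in the same way using all well-posed families. In both definitions the curves may be designed with full knowledge of the instance.

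**Theorem 1** *(Guaranteed share of the loss reduction):* Assume A1)–A2). For $\rho>0$ and $\kappa>1$, let

$$\Lambda=\int_1^\kappa t^{s-1}dt=\begin{cases}(\kappa^s-1)/s,&\rho\ne1,\\ \ln\kappa,&\rho=1.\end{cases}$$

Then

$$\frac1{1+(1-\alpha)\Lambda}\ \le\ \eta\ \le\ \eta_{\rm wp}\ \le\ \frac4{2+\Lambda}.\tag{4}$$

If $\rho<1$, then also

$$1-\rho^2\ \le\ \eta\ \le\ \eta_{\rm wp}\ \le\ 1-\rho^2+\frac8{\ln\kappa}.\tag{5}$$

The two ends of (4) differ by a factor smaller than four. For fixed $\rho$ and $\kappa\to\infty$, both shares therefore tend to $1-\rho^2$ if $\rho<1$, are $\Theta(1/\ln\kappa)$ if $\rho=1$, and are $\Theta(\kappa^{-s})$ if $\rho>1$.

**Remark 1** *(Origin of the threshold):* Without saturation, the OPF cancels the fraction $\alpha$ of every voltage disturbance. A droop of slope $k$ cancels the fraction $t=k\lambda/(1+k\lambda)$ along an eigenvector of $\mathbf X$ with eigenvalue $\lambda$. Along that eigenvector it earns the share $(2\alpha t-t^2)/\alpha^2$. A slope suited to small eigenvalues gives $t\approx1$ on large ones, where the share is then about $1-\rho^2$. This overcompensation still reduces losses if $\rho<1$, but increases them if $\rho>1$. The main work is to prove that other curves cannot avoid this conflict. •

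**Remark 2** *(Voltage limits):* The OPF in [1] also has voltage limits. These can only decrease $S^*$, so our lower bounds on the loss reduction remain valid against that benchmark. We do not claim that the droop respects such limits. The upper bounds also remain valid, because in the instances of Section V the OPF voltages can be made arbitrarily close to 1 p.u. •

## IV. A Guarantee for Droop with a Common Slope

For $k>0$, consider the curves

$$\phi_n(v)=\big[\bar q_n-k(v-\bar v_n)\big]_{\mathcal B_n},\tag{6}$$

and let $\sigma_k(\mathbf d)$ be the value of (2) at their equilibrium. The next result gives one mixture of slopes that works for all scenarios.

**Proposition 1** *(Scenario-wise guarantee):* Let $\kappa=\lambda_{\max}/\lambda_{\min}$, $k_0=1/(\rho\lambda_{\max})$, and $k_1=1/(\rho\lambda_{\min})$. For every $\mathbf d$,

$$\sigma^*(\mathbf d)\le\kappa^s\sigma_{k_0}(\mathbf d)+\alpha\int_{k_0}^{k_1}\Big(\frac{k_1}k\Big)^s\sigma_k(\mathbf d)\,\frac{dk}k.\tag{7}$$

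If $\rho<1$, then also $\lim_{k\to\infty}\sigma_k(\mathbf d)\ge(1-\rho^2)\sigma^*(\mathbf d)$.

*Proof.* The equilibrium equation $\mathbf y=[k(\mathbf d-\mathbf X\mathbf y)]_{\mathcal Y}$ is the optimality condition of

$$G(k)=\max_{\mathbf y\in\mathcal Y}\ \Big\{2\mathbf d^\top\mathbf y-\mathbf y^\top\mathbf X\mathbf y-\|\mathbf y\|^2/k\Big\}.$$

At the unique maximizer, let

$$Q=\mathbf y^\top\mathbf X\mathbf y,\qquad H=\|\mathbf y\|^2/k,\qquad \nu=\mathbf d^\top\mathbf y-Q-H.$$

Testing the optimality condition against $\mathbf 0\in\mathcal Y$ gives $\nu\ge0$. By the envelope theorem, $G$ is continuously differentiable and $kG'=H$. Also,

$$G=Q+H+2\nu,\qquad \sigma_k=(1-s)(H+\nu)-sQ.$$

It follows that

$$\sigma_k-(kG'-sG)=(1+s)\nu\ge0,\qquad \sigma_k-\alpha G=\alpha(H-\rho Q).\tag{8}$$

At $k=k_0$ we have $H\ge\rho Q$, so $\alpha G(k_0)\le\sigma_{k_0}$. At $k=k_1$, every vector satisfies $\|\mathbf y\|^2/k_1\le\rho\,\mathbf y^\top\mathbf X\mathbf y$. Since $\alpha(1+\rho)=1$, this gives $\sigma^*\le\alpha G(k_1)$. Integrating $(k^{-s}G)'$ yields

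$$G(k_1)=\kappa^sG(k_0)+\int_{k_0}^{k_1}\Big(\frac{k_1}k\Big)^s(kG'-sG)\,\frac{dk}k.$$

Multiplying by $\alpha$ and using (8) proves (7).

As $k\to\infty$, the equilibrium converges to the maximizer $\mathbf y$ of $2\mathbf d^\top\mathbf y-\mathbf y^\top\mathbf X\mathbf y$ over $\mathcal Y$. Define $Q$ and $\nu\ge0$ at this point, with $H=0$. Every $\mathbf y'\in\mathcal Y$ satisfies $(\mathbf d-\mathbf X\mathbf y)^\top\mathbf y'\le\nu$. Hence

$$\sigma(\mathbf y',\mathbf d)\le2\alpha\nu+2\alpha\,\mathbf y^\top\mathbf X\mathbf y'-\mathbf y'^\top\mathbf X\mathbf y'\le2\alpha\nu+\alpha^2Q.$$

Since $\sigma(\mathbf y,\mathbf d)=2\alpha\nu+(1-\rho^2)\alpha^2Q$, the last claim follows. ∎

*Proof of the lower bounds in Theorem 1.* The weights in (7) are positive and do not depend on $\mathbf d$. Their total mass is $\kappa^s+\alpha\Lambda=1+(1-\alpha)\Lambda$, which increases with $\kappa$. Taking expectations shows that some $k\in[k_0,k_1]$ achieves the share in (4). Letting $k\to\infty$ gives the share in (5), by bounded convergence.

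It remains to make (6) differentiable. Mollification produces standard families with slopes of magnitude at most $k$ that converge uniformly to (6). By compactness and uniqueness their equilibria converge in every scenario, and so the values of $S$ converge as well. ∎

The slope for (4) can be found by a one-dimensional search. By [1, Prop. 1], the equilibrium of the smoothed curves is locally asymptotically stable under (3) when $0<\epsilon<\min\{1,2/(1+k\|\mathbf X\|)\}$.

**Remark 3** *(Value of the incremental rule):* It is observed in [1] that non-incremental updates call for slopes of magnitude $M\le1/\|\mathbf X\|$. We can quantify the cost of this restriction. Consider two equiprobable scenarios $\pm\mathbf d$ along an eigenvector for $\lambda_{\min}$, with an unsaturated OPF. Then $S^*=\alpha^2\|\mathbf d\|^2/\lambda_{\min}$.

Let $\boldsymbol\Delta$ be half the difference of the two equilibrium values of $\mathbf y$. Nonincreasing $M$-Lipschitz curves satisfy $\|\boldsymbol\Delta\|^2\le M\boldsymbol\Delta^\top(\mathbf d-\mathbf X\boldsymbol\Delta)$, so $\|\boldsymbol\Delta\|\le M\|\mathbf d\|$. Thus $S\le2\alpha M\|\mathbf d\|^2$, and the share is at most $2(1+\rho)\lambda_{\min}/\lambda_{\max}$. Allowing steeper curves improves a share of order $1/\kappa$ to the rates of Theorem 1. •

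## V. A Limit for Arbitrary Equilibrium Functions

This section constructs instances on which every well-posed family faces the conflict described in Remark 1. Fix $\kappa>1$, an integer $J\ge1$, and positive weights $\omega_0,\dots,\omega_J$ with sum $\Omega$. Let

$$\lambda_j=\kappa^{j/J}\quad(0\le j\le J),\qquad\lambda_{-1}=0,\qquad h=1-\kappa^{-1/J}.$$

Let $b\ge2$ be an integer, which will tend to infinity. Constants in $O(\cdot)$ depend only on $\rho,\kappa,J$ and the weights. In particular, they do not depend on $b$ or on the curves.

*The feeder.* One bus of level $J$ is attached to the substation. Each bus of level $j\ge1$ has $b$ children of level $j-1$. The line above a level-$j$ bus has reactance $(\lambda_j-\lambda_{j-1})/b^j$. The level-0 buses host the DERs, and each of them feeds one additional load bus. The buses of positive level have no injection, and $\mathbf p_C=\mathbf 0$.

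The DERs at or below a level-$j$ bus form a *level-$j$ block*. By Lemma 3 in the Appendix, the spectrum of $\mathbf X$ is $\{\lambda_0,\dots,\lambda_J\}$. Write $\mathbf K=\mathbf X^{-1}$.

*The scenarios.* Let $\langle\cdot\rangle_j$ denote the average over

$$\mathbf d=\pm a_0\exp(-\zeta)\,\mathbf 1_{\mathcal A}.$$

Here the sign and the level-$j$ block $\mathcal A$ are uniform. Independently, $\zeta\in[0,b]$ has density $\chi^2$, where $\chi(\zeta)=\sqrt{2/b}\,\sin(\pi\zeta/b)$. Define the scenario distribution by

$$\mathbb E f(\mathbf d)=\Big(1-\frac1b\Big)f(\mathbf 0)+c\sum_{j=0}^J\omega_j\lambda_j\Big\langle\frac{f(\mathbf d)}{\|\mathbf d\|^2}\Big\rangle_j,\tag{9}$$

where $c>0$ makes the total mass one. The wide range of amplitudes prevents a curve from inferring the level of a disturbance from its size.

Scenario $\mathbf d$ is realized by the reactive injections $-\bar{\mathbf q}+\alpha\mathbf K\mathbf d$ at the additional load buses. Take $\mathcal B_n=[-1,1]$, take $\bar{\mathbf q}$ small and positive, and then take $a_0>0$ sufficiently small. All loads then consume power, the OPF solution $\mathbf y=\alpha\mathbf K\mathbf d$ is unsaturated, and its voltages are as close to 1 p.u. as desired. Since $\mathbb E\mathbf d=\mathbf 0$, the reference $\bar{\mathbf q}$ is the best constant dispatch.

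**Lemma 1** *(Coupling between consecutive levels):* For every well-posed family with $S(\boldsymbol\phi)\ge0$ on this instance, there are numbers $T_j$ and $U_j\ge T_j^2$ such that

$$\frac{S(\boldsymbol\phi)}{S^*}\le\frac1{\alpha^2\Omega}\sum_{j=0}^J\omega_j(2\alpha T_j-U_j)+O(b^{-1/2}),\tag{10}$$

$$T_{j-1}\le(1-h)T_j+hU_j+O(b^{-1/2}),\qquad1\le j\le J.\tag{11}$$

The numbers $T_j,U_j$ are the first two moments of the fraction of a level-$j$ disturbance that is cancelled. The OPF has $T_j=\alpha$ and $U_j=\alpha^2$, which violates (11) for large $b$.

*Proof. Step 1: the loss reduction.* Let $(\mathbf y^\circ,\mathbf v^\circ)$ be the equilibrium for $\mathbf d=\mathbf 0$. For the equilibrium $\mathbf y$ of any scenario, put $\mathbf e=\mathbf X(\mathbf y-\mathbf y^\circ)$. For $\mathbf d\ne\mathbf 0$, define

$$t=\frac{\mathbf d^\top\mathbf e}{\|\mathbf d\|^2},\qquad m=\frac{\|\mathbf e\|}{\|\mathbf d\|},\qquad T_j=\langle t\rangle_j,\qquad U_j=\langle t^2\rangle_j.$$

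By uniqueness and compactness, $\mathbf e$ depends continuously on the scenario. Clearly $|t|\le m$ and $U_j\ge T_j^2$. Lemma 2 in the Appendix gives

$$S(\boldsymbol\phi)\le\mathbb E\big[2\alpha\,\mathbf d^\top\mathbf K\mathbf e-(1-1/b)\,\mathbf e^\top\mathbf K\mathbf e\big].\tag{12}$$

Since $S(\boldsymbol\phi)\ge0$, the Cauchy–Schwarz inequality implies $\mathbb E\,\mathbf e^\top\mathbf K\mathbf e\le16\,\mathbb E\,\mathbf d^\top\mathbf K\mathbf d$. Using (9) and $\mathbf I/\kappa\preceq\mathbf K\preceq\mathbf I$, we obtain

$$\langle m^2\rangle_j=O(1)\quad\text{for all }j.\tag{13}$$

For a level-$j$ scenario, Lemma 3(a) gives

$$\frac{\lambda_j\mathbf d^\top\mathbf K\mathbf d}{\|\mathbf d\|^2}=1+O(b^{-1/2}),\qquad\frac{\lambda_j\mathbf d^\top\mathbf K\mathbf e}{\|\mathbf d\|^2}=t+O(b^{-1/2}m).\tag{14}$$

Expanding $(\mathbf e-t\mathbf d)^\top\mathbf K(\mathbf e-t\mathbf d)\ge0$ then gives $\lambda_j\mathbf e^\top\mathbf K\mathbf e/\|\mathbf d\|^2\ge t^2-O(b^{-1/2}m^2)$. Together with (12) and (13), these estimates yield

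$$S(\boldsymbol\phi)/c\le\sum_j\omega_j(2\alpha T_j-U_j)+O(b^{-1/2}).$$

Also $S^*/c=\alpha^2\,\mathbb E[\mathbf d^\top\mathbf K\mathbf d]/c=\alpha^2\Omega+O(b^{-1/2})$. This proves (10).

*Step 2: an energy function.* Define

$$\Phi_n(z)=\int_0^z\big(\phi_n(v_n^\circ)-\phi_n(v_n^\circ+z')\big)\,dz',$$

$$\Psi_{\mathbf d}(\mathbf z)=(\mathbf d-\mathbf z)^\top\mathbf K(\mathbf d-\mathbf z)+2\sum_n\Phi_n(z_n),\qquad F(\mathbf d)=\min_{\mathbf z}\Psi_{\mathbf d}(\mathbf z).$$

By (1), $\mathbf z$ is a critical point of $\Psi_{\mathbf d}$ exactly when $\mathbf v^\circ+\mathbf z$ is an equilibrium voltage. The function $\Psi_{\mathbf d}$ need not be convex, but it is coercive because the curves are bounded. In each scenario, its unique critical point $\mathbf z=\mathbf d-\mathbf e$ is therefore its unique global minimizer. In particular, $\Psi_{\mathbf 0}\ge F(\mathbf 0)=0$. The envelope theorem gives $\nabla F(\mathbf d)=2\mathbf K\mathbf e$ in each scenario.

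Let $g(\mathbf d)=F(\mathbf d)/\|\mathbf d\|^2$. The inequalities $\Psi_{\mathbf 0}(\mathbf d-\mathbf e)\ge0$ and $F(\mathbf d)\le\Psi_{\mathbf d}(\mathbf 0)$ read

$$2\mathbf d^\top\mathbf K\mathbf e-\mathbf d^\top\mathbf K\mathbf d\le F(\mathbf d)\le\mathbf d^\top\mathbf K\mathbf d.$$

Hence $|g|\le1+2m$.

*Step 3: averaging over amplitudes.* For a fixed block and sign,

$$\frac12\frac{dg}{d\zeta}=g-\frac{\mathbf d^\top\mathbf K\mathbf e}{\|\mathbf d\|^2}.$$

The function $\chi$ vanishes at $0$ and $b$, and $\int_0^b\chi'^2=\pi^2/b^2$. Integration by parts gives

$$\Big|\int_0^b\frac{\chi^2}2\frac{dg}{d\zeta}\,d\zeta\Big|=\Big|\int_0^b\chi\chi'g\,d\zeta\Big|\le\frac\pi b\Big(\int_0^b\chi^2g^2\,d\zeta\Big)^{1/2}.$$

Averaging over blocks and signs, and using (13) and (14), we get

$$\langle g\rangle_j=T_j/\lambda_j+O(b^{-1/2}).\tag{15}$$

*Step 4: locality.* Consider a level-$j$ scenario with $j\ge1$ and block $\mathcal A$. Let $\mathcal A_1,\dots,\mathcal A_b$ be the level-$(j-1)$ blocks in $\mathcal A$, and let $\mathcal A_0=\mathcal C\setminus\mathcal A$. A superscript $(r)$ denotes restriction to $\mathcal A_r$, extended by zero.

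Let $\mathbf z=\mathbf d-\mathbf e$, and use $\mathbf z^{(r)}$ as a trial point for $\Psi_{\mathbf d^{(r)}}$. Each $\Phi_n$ depends on one coordinate and vanishes at zero. The terms involving the curves therefore add up to those of $\Psi_{\mathbf d}(\mathbf z)$, and

$$\sum_{r=0}^bF(\mathbf d^{(r)})\le F(\mathbf d)+\sum_{r=0}^b\mathbf e^{(r)\top}\mathbf K\mathbf e^{(r)}-\mathbf e^\top\mathbf K\mathbf e.$$

Here $F(\mathbf d^{(0)})=0$, and $\|\mathbf d^{(r)}\|^2=\|\mathbf d\|^2/b$ for $r\ge1$. Dividing by $\|\mathbf d\|^2$ and applying Lemma 3(b) gives

$$\frac1b\sum_{r=1}^bg(\mathbf d^{(r)})\le g(\mathbf d)+\frac h{\lambda_{j-1}}t^2+2b^{-1/2}m^2.$$

Under $\langle\cdot\rangle_j$, the left side averages to $\langle g\rangle_{j-1}$. Using (13) and (15), and multiplying by $\lambda_{j-1}=(1-h)\lambda_j$, proves (11). ∎

*Proof of the upper bounds in Theorem 1.* Families with $S(\boldsymbol\phi)<0$ satisfy the bounds trivially. For the others, write $\Sigma_j=2\alpha T_j-U_j$. We first let $b\to\infty$ with $J$ fixed, so we omit the terms $O(b^{-1/2})$, which are uniform in $\boldsymbol\phi$.

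Let $\beta=1-sh>0$. By (11), $h\Sigma_j\le\beta T_j-T_{j-1}$. This telescopes to

$$\sum_{j=1}^Jh\beta^{j-1}\Sigma_j\le\beta^JT_J-T_0.$$

Using $\Sigma_0\le2\alpha T_0$ and $\Sigma_J\le2\alpha T_J-T_J^2$, we obtain

$$\frac{\Sigma_0}{2\alpha}+\sum_{j=1}^Jh\beta^{j-1}\Sigma_j+\frac{\beta^J\Sigma_J}{2\alpha}\le\beta^J\Big(2T_J-\frac{T_J^2}{2\alpha}\Big)\le2\alpha\beta^J.$$

Choose $\omega_j$ to be the total coefficient of $\Sigma_j$ on the left. Then (10) gives $\eta_{\rm wp}\le2\beta^J/(\alpha\Omega)$. As $J\to\infty$,

$$\beta^J\to\kappa^{-s},\qquad\Omega\to\kappa^{-s}\Lambda+\frac{1+\kappa^{-s}}{2\alpha}.$$

Since $\kappa^s=1+s\Lambda$ and $2\alpha+s=1$,

$$\eta_{\rm wp}\le\frac4{2\alpha\Lambda+\kappa^s+1}=\frac4{2+\Lambda}.$$

Now let $\rho<1$, so that $\alpha>1/2$. Inequality (11) reads $U_j\ge T_j-(T_j-T_{j-1})/h$, and we also have $U_j\ge2T_j-1$. Averaging these with weights $2(1-\alpha)$ and $2\alpha-1$ gives

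$$h\Sigma_j\le(2\alpha-1)h+2(1-\alpha)(T_j-T_{j-1}).$$

Summing, and adding $\Sigma_0+\Sigma_J$, yields

$$\Sigma_0+h\sum_{j=1}^J\Sigma_j+\Sigma_J\le(2\alpha-1)Jh+\big[(4\alpha-2)T_0-T_0^2\big]+\big[2T_J-T_J^2\big].$$

Each bracket is at most one. Choose the weights from this left side, so that $\Omega=Jh+2$. Then $\eta_{\rm wp}\le1-\rho^2+2/(\alpha^2Jh)$. Since $Jh\to\ln\kappa$ and $\alpha^{-2}<4$, the bound (5) follows. ∎

## VI. Numerical Values and a Two-DER Example

The table evaluates the bounds of Theorem 1, rounded outward. A load power factor of 0.95 and an R/X ratio of one correspond to $\rho\approx3$.

| | $\kappa=10^2$ | $\kappa=10^4$ | $\kappa\to\infty$ |
|---|---|---|---|
| $\rho=1/2$ | 75–92% | 75–83% | 75% |
| $\rho=1$ | 30–61% | 17–36% | 0 |
| $\rho=3$ | 6.8–20% | 0.66–2% | 0 |

These are worst-case values, and the feeders of Section V are very large. A substantial gap, however, already appears with two DERs. For $\rho=3$, the next result gives a share of 10%.

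**Proposition 2** *(Exact worst case for two DERs):* Assume A1)–A2), two DERs, and capacities large enough that neither the OPF nor the droops with slopes $k_0,k_1$ saturate. Then one of these droops recovers at least the share $1/(1+\rho^2)$. Conversely, for each $\delta\in(0,1)$ there is such an instance, with five scenarios, on which continuous nonincreasing curves recover at most $1/(1+\rho^2)+O(\sqrt\delta)$. The implied constant depends only on $\rho$.

*Proof.* Let $\theta$ be the fraction of $S^*$ associated with the top eigenvector of $\mathbf X$. By the formula in Remark 1, slope $k_0$ recovers at least $\theta$ and slope $k_1$ at least $1-\rho^2\theta$. The larger of these is at least $1/(1+\rho^2)$.

For the converse, place the DERs along a line, each feeding a load bus, with

$$\mathbf X=\begin{bmatrix}1&1\\1&1+\delta\end{bmatrix}.$$

Let $\mathbf d=\mathbf 0$ have probability $1-\delta$. Give the *common* scenarios $\pm(1,1)$ total probability $\delta/(1+\rho^2)$. Give the *transfer* scenarios $\pm(0,\sqrt\delta)$ total probability $\delta\rho^2/(1+\rho^2)$. Opposite signs are equally likely. Each nonzero scenario has $\mathbf d^\top\mathbf X^{-1}\mathbf d=1$, so $\sigma^*=\alpha^2$ there and $S^*=\alpha^2\delta$.

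Let $\tilde{\mathbf y}$ and $\mathbf z$ be the deviations of $\mathbf y$ and $\mathbf v_C$ from the equilibrium for $\mathbf d=\mathbf 0$. Then $\tilde y_n=\psi_n(z_n)$, where $\psi_n$ is nondecreasing and $\psi_n(0)=0$. Moreover,

$$z_1+\tilde y_1+\tilde y_2=d_1,\qquad z_2+\delta\tilde y_2-z_1=d_2-d_1.\tag{16}$$

From $\mathbf z^\top\tilde{\mathbf y}\ge0$ we get $\tilde{\mathbf y}^\top\mathbf X\tilde{\mathbf y}\le1$. Lemma 2 then gives $S\le\mathbb E\,\sigma(\tilde{\mathbf y},\mathbf d)+\delta^2$. In a common scenario, (16) forces $z_1,z_2,\tilde y_1,\tilde y_2$ to share the sign of $d_1$, with $|\tilde y_n|\le1$.

Suppose first that $|\tilde y_2|\le2$ in both transfer scenarios. There $\sigma(\tilde{\mathbf y},\mathbf d)\le4\alpha\sqrt\delta$, while $\sigma\le\alpha^2$ in the common scenarios. The claim follows.

Otherwise, $|\tilde y_2|>2$ in one transfer scenario. By (16), in that scenario $|z_1|,|z_2|\le\sqrt\delta$, and $\tilde y_1$ has the opposite sign to $\tilde y_2$ with $|\tilde y_1|>1$. Thus one $\psi_n$ exceeds $1$ at $\sqrt\delta$, and the other is below $-1$ at $-\sqrt\delta$. In each common scenario, some DER therefore has $|z_n|\le\sqrt\delta$, and hence $|z_1|\le\sqrt\delta+\delta$.

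With $t=|\tilde y_1+\tilde y_2|=1-|z_1|$, the common scenarios give $\sigma\le2\alpha t-t^2=\alpha^2(1-\rho^2)+O(\sqrt\delta)$. The transfer scenarios give at most $\alpha^2$. The share is thus at most $\big((1-\rho^2)+\rho^2\big)/(1+\rho^2)+O(\sqrt\delta)$. ∎

## VII. Conclusions

For linearized networks satisfying A1)–A2), we have determined within a factor of four the worst-case share of the OPF's loss reduction that local Volt/Var curves can recover. Over all condition numbers, this share is exactly $\max\{1-\rho^2,0\}$. One common droop slope achieves the optimal order, so larger gains from learning must rely on the structure of a particular feeder or load distribution. The upper bounds concern static curves of the local voltage and do not cover controllers that also measure loads. Open problems include closing the factor of four, enforcing voltage limits, and treating varying active generation, heterogeneous R/X ratios, and the AC model.

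## Appendix

**Lemma 2** *(Removing the offset):* Suppose $\mathbb E\mathbf d=\mathbf 0$, and $\mathbf d\ne\mathbf 0$ with probability $\delta<1$. For a well-posed family, let $\tilde{\mathbf y}=\mathbf y-\mathbf y^\circ$, where $\mathbf y^\circ$ is the equilibrium for $\mathbf d=\mathbf 0$. Then

$$S(\boldsymbol\phi)\le\mathbb E\big[2\alpha\,\mathbf d^\top\tilde{\mathbf y}-(1-\delta)\,\tilde{\mathbf y}^\top\mathbf X\tilde{\mathbf y}\big].$$

*Proof.* We have $\mathbb E\,\mathbf d^\top\mathbf y^\circ=0$. A second moment dominates the variance, so

$$\mathbb E\,\mathbf y^\top\mathbf X\mathbf y\ge\mathbb E\,\tilde{\mathbf y}^\top\mathbf X\tilde{\mathbf y}-(\mathbb E\tilde{\mathbf y})^\top\mathbf X(\mathbb E\tilde{\mathbf y}).$$

Since $\tilde{\mathbf y}$ vanishes outside an event of probability $\delta$, the Cauchy–Schwarz inequality bounds the subtracted term by $\delta\,\mathbb E\,\tilde{\mathbf y}^\top\mathbf X\tilde{\mathbf y}$. ∎

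**Lemma 3** *(Reactance matrix of the tree):* For the feeder of Section V, $\mathbf X$ has spectrum $\{\lambda_0,\dots,\lambda_J\}$. Let $\mathbf d$ be a nonzero multiple of the indicator of a level-$j$ block $\mathcal A$.

(a) We have $\|\mathbf K\mathbf d-\mathbf d/\lambda_j\|\le b^{-1/2}\|\mathbf d\|$.

(b) If $j\ge1$, then every vector $\mathbf e$, split as in Step 4, satisfies

$$\sum_{r=0}^b\mathbf e^{(r)\top}\mathbf K\mathbf e^{(r)}-\mathbf e^\top\mathbf K\mathbf e\le\frac h{\lambda_{j-1}}\frac{(\mathbf d^\top\mathbf e)^2}{\|\mathbf d\|^2}+2b^{-1/2}\|\mathbf e\|^2.$$

*Proof.* Let $\mathbf P_i$ be the orthogonal projection that averages over level-$i$ blocks. Thus $\mathbf P_0=\mathbf I$, and we set $\mathbf P_{J+1}=\mathbf 0$. The shared-path formula gives

$$\mathbf X=\sum_{i=0}^J(\lambda_i-\lambda_{i-1})\mathbf P_i=\sum_{i=0}^J\lambda_i(\mathbf P_i-\mathbf P_{i+1}).$$

The projections are nested, so this is a spectral decomposition. Hence

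$$\mathbf K=\mathbf I-\sum_{i=1}^J\theta_i\mathbf P_i,\qquad\theta_i=\frac1{\lambda_{i-1}}-\frac1{\lambda_i}=\frac h{\lambda_{i-1}},\qquad\sum_{i=1}^J\theta_i<1.$$

If $\mathbf f$ is supported in $\mathcal A$ and $i>j$, then

$$\|\mathbf P_i\mathbf f\|^2=(\mathbf 1^\top\mathbf f)^2/b^i\le\|\mathbf f\|^2/b.\tag{17}$$

Since $\mathbf P_i\mathbf d=\mathbf d$ for $i\le j$, we have $\mathbf K\mathbf d=\mathbf d/\lambda_j-\sum_{i>j}\theta_i\mathbf P_i\mathbf d$. Part (a) follows from (17).

The left side of (b) equals $\sum_i\theta_iD_i$, where $D_i=\|\mathbf P_i\mathbf e\|^2-\sum_r\|\mathbf P_i\mathbf e^{(r)}\|^2$. For $i<j$, every $\mathcal A_r$ is a union of level-$i$ blocks, so $D_i=0$. For $i\ge j$, we use

$$D_i\le\|\mathbf P_i\mathbf e\|^2-\|\mathbf P_i\mathbf e^{(0)}\|^2.$$

When $i=j$, the right side equals $(\mathbf d^\top\mathbf e)^2/\|\mathbf d\|^2$. When $i>j$, it is at most $2\|\mathbf P_i\mathbf e\|\,\|\mathbf P_i(\mathbf e-\mathbf e^{(0)})\|\le2b^{-1/2}\|\mathbf e\|^2$, by (17). Summing over $i$ proves (b). ∎
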